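# Compatibility of normal linear conditional specifications is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally specified models are often assembled from normal linear regressions, each with its own selected predictors. When every regression is full, compatibility is a simple matrix condition. We prove that, once local regressions are allowed, no algorithm can decide compatibility. This holds with one regression per variable, rational parameters and one fixed, large graph. The hard instances have linearly dependent residuals, and their joint distributions, when they exist, have no finite mean. Both features are unavoidable, because the existence of a joint density with finite mean is a semidefinite feasibility problem. If one regression is logistic, compatibility is undecidable even among distributions with finite moments of all orders. In contrast, whether a rational normal linear model has exactly one joint density can be decided in polynomial time, by a necessary and sufficient rank condition and one linear system.

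*AMS subject classifications:* primary 62H05; secondary 03D35, 62E10, 65C05

*Keywords:* Compatibility; Dependence network; Hilbert's tenth problem; Non-full conditional specification; Normal linear regression; Sufficiency

## 1. Introduction

A multivariate model is frequently written down one regression at a time. Imputation by chained equations works this way, as do the dependence networks (DN) of Heckerman et al. [9]. Partially collapsed Gibbs samplers [18] likewise draw from conditionals that involve only some of the variables. For a continuous variable, the usual choice is a linear regression with normal errors on a selected set of predictors.

As an example, consider

$$\xi_1\mid \xi_2,\xi_3\sim\mathcal N(\xi_2+\xi_3,1),\qquad \xi_2\mid\xi_1\sim\mathcal N(b\xi_1,v),\qquad \xi_3\sim\mathcal N(0,1).\tag{1}$$

For $(b,v)=(1/3,2/3)$, exactly one joint distribution has these conditionals. For $(b,v)=(1,2)$, the variable $\xi_2+2\xi_3$ may have any distribution whatever. Can one tell from the coefficients whether such a model has a joint distribution? If it has one, must it have a normal one? We show that both answers are negative.

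A *normal linear conditionally specified statistical model* (CSSM) for $\xi=(\xi_1,\dots,\xi_d)$ is a finite list of regressions

$$\xi_{a_l}\mid \xi_{C_l}\sim\mathcal N(\mu_l+\beta_l^\top\xi_{C_l},\,v_l),\qquad a_l\notin C_l,\quad v_l>0.$$

Define the residual vector $r_l$ by $r_l^\top\xi=\xi_{a_l}-\beta_l^\top\xi_{C_l}$. A *solution* is a distribution under which each $r_l^\top\xi$ is $\mathcal N(\mu_l,v_l)$ and independent of $\xi_{C_l}$. A solution that has a density is called a *joint probability density* (JPD) of the model. As in Kuo and Wang [12], a local regression is a conditional of a margin, and asserts nothing about the omitted variables.

A *normal DN* is a model of this kind with exactly one regression per variable, no intercepts, and a nonzero coefficient for every predictor. It is given by a coefficient matrix $B$ with zero diagonal and by variances $v_1,\dots,v_d$. Its graph is the pattern of nonzero entries of $B$. Our negative results use this narrow class, and our positive results hold for all normal linear CSSMs.

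Kuo and Wang [12] single out three issues for a CSSM:

(i) whether it has a JPD (compatibility);

(ii) whether the JPD is unique (sufficiency);

(iii) how to simulate the JPD.

They determine the valid Gibbs scan orders for compatible models that meet the sufficiency condition of Gelman and Speed [8]. They also discuss how to check compatibility when the conditionals have different localities.

Several cases of (i) are classical. Full normal linear regressions without intercepts are compatible exactly when $\operatorname{diag}(v_1,\dots,v_d)^{-1}(I-B)$ is symmetric and positive definite [3]. For finite tables, compatibility is a linear feasibility problem; see [2], which also surveys conditional characterizations of normality. Emerson [7] recently proved intractability for discrete conditionals encoded by arithmetic circuits. Li [13] and Kühne and Yashfe [11] proved that implication between conditional independence statements is undecidable. Their problem concerns discrete variables with unspecified ranges, and no conditional distribution is prescribed. We know of no earlier undecidability result for normal linear regressions.

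Our main contribution is to show that compatibility of normal DNs with rational parameters is undecidable. The boundary is the first moment: the existence of a JPD with a finite moment of order $p$ is decidable for $p\ge1$ and undecidable for $0<p<1$. This is proved in Section 2. Section 3 gives two undecidability results that need no heavy tails. It also settles (ii) for normal linear CSSMs, and (iii) whenever the JPD is unique.

## 2. Compatibility of normal linear regressions

The distribution $\mathcal N(\theta,\Sigma)$ is a solution if and only if, for every $l$,

$$r_l^\top\theta=\mu_l,\qquad r_l^\top\Sigma r_l=v_l,\qquad (\Sigma r_l)_j=0\quad(j\in C_l).\tag{2}$$

**Theorem 1.** *A normal linear CSSM has a JPD with finite mean if and only if (2) has a solution with $\Sigma$ positive definite. If the $r_l$ span $\mathbb R^d$, which for a DN means $\det(I-B)\neq0$, then every solution has finite mean.*

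**Proof.** The "if" part and the last assertion are immediate. Let $\xi$ have a JPD with mean $\theta$, and let $\mathcal R$ be the span of the $r_l$. Consider the linear space of symmetric matrices $A$ for which $(\xi-\theta)^\top A(\xi-\theta)$ is integrable. It contains $uw^\top+wu^\top$ when $u,w\in\mathcal R$. It also contains this matrix when $u=r_l$ and $w$ is supported on $C_l$, since a product of independent integrable variables is integrable.

Extend the expectation linearly from this space to all symmetric matrices, and write the extension as $A\mapsto\operatorname{tr}(A\Sigma_0)$ with $\Sigma_0$ symmetric. Then $(\theta,\Sigma_0)$ satisfies (2). Moreover, $\Sigma_0$ is positive definite on $\mathcal R$, because $\xi$ has a density. Let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. The matrix $\Sigma_0+\lambda\Pi$ still satisfies (2), and a Schur complement shows that it is positive definite for large $\lambda$. □

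For rational parameters, the condition of Theorem 1 is decidable [17]. The next example shows that it is not necessary for compatibility. It is stated for linear forms; Lemma 1 below turns it into a normal DN with 31 variables.

**Example 1.** For a vector $(X_0,Y_0,W_1,W_2)$, put $W_3=Y_0-W_1-W_2$ and require

$$Y_0\sim\mathcal N(0,2),\qquad X_0-Y_0\sim\mathcal N(0,2),\qquad X_0\mid W_i\sim\mathcal N(0,1)\quad(i=1,2,3).\tag{3}$$

The variances give $\mathrm E(X_0Y_0)=1/2$. If the $W_i$ were integrable, we would have $\mathrm E(X_0Y_0)=\sum_i\mathrm E(X_0W_i)=0$. Hence no solution has finite mean. Nevertheless, (3) has a positive JPD.

Let $X_0\sim\mathcal N(0,1)$ and $S\sim\chi_2$ be independent, where $\chi_k$ is the law of the length of a standard normal vector in $\mathbb R^k$. Put

$$Y_0=\operatorname{sgn}(X_0)\left(\sqrt{X_0^2+S^2}-|X_0|\right),\tag{4}$$

so that $|Y_0|\le S$. By Archimedes' theorem on the sphere, $R_0=(X_0^2+S^2)^{1/2}\sim\chi_3$ is independent of $U=X_0/R_0$, and $U$ is uniform on $[-1,1]$. Both $\operatorname{sgn}U-U$ and $2U-\operatorname{sgn}U$ are again uniform on $[-1,1]$. Therefore $Y_0=R_0(\operatorname{sgn}U-U)$ and $X_0-Y_0=R_0(2U-\operatorname{sgn}U)$ are standard normal.

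Chen and Shepp [4] discovered that three symmetric Cauchy variables can have a nonzero constant sum. Puccetti et al. [15] proved that three standard Cauchy variables can sum to a constant $c$ if and only if $|c|\le3(\log2)/\pi$. Take such a triple $(\Gamma_i)$ with sum $1/2$ and an independent copy $(\Gamma_i')$, jointly independent of $(X_0,S)$. Interpolating as in [15], put

$$W_i=(S+Y_0)\Gamma_i-(S-Y_0)\Gamma_i'.\tag{5}$$

Then $W_1+W_2+W_3=Y_0$. Given $(X_0,S)$, each $W_i$ is Cauchy with scale $2S$, so each $W_i$ is independent of $X_0$. Finally, add independent standard normal variables to $Y_0$, $W_1$ and $W_2$. The resulting vector satisfies (3), has a positive density, and has finite moments of every order $p<1$. □

One might hope to repair Theorem 1 by allowing for solutions of this type. The main theorem shows that no computable criterion can do so. Number the Turing machines in a standard way.

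**Theorem 2.** *There are an integer $d$ and an algorithm that, given $k$, produces a normal DN $\mathcal M_k$ on $d$ variables, with rational parameters, such that:*

*(a) if machine $k$ halts, $\mathcal M_k$ has no solution;*

*(b) if machine $k$ does not halt, $\mathcal M_k$ has a strictly positive JPD with finite moments of every order $p\in(0,1)$.*

*Consequently, compatibility of rational normal DNs is undecidable, even on one fixed graph, and whether or not a density or positivity is required.*

The proof has three parts. Section 2.1 shows that a DN can impose regressions between arbitrary linear forms. Section 2.2 encodes a Diophantine equation by linear identities between regression functions. Section 2.3 realizes these identities with random variables and joins them to Example 1. Throughout, *fresh* random variables are independent of each other and of everything constructed before them.

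### 2.1. From linear forms to dependence networks

A *requirement* on a random vector $Z\in\mathbb R^N$ is a statement $r^\top Z\mid LZ\sim\mathcal N(0,v)$. Here the vector $r$, the matrix $L$ and the number $v>0$ are rational, and $L$ may have no rows.

**Lemma 1.** *From a finite list of requirements, whose matrices have $h_1,h_2,\dots$ rows, one can compute a rational normal DN on $d=3N+\sum_l(3h_l+2)$ variables and a matrix $\Lambda$ such that:*

*(a) if $\xi$ is a solution of the DN, then $\Lambda\xi$ meets the requirements;*

*(b) if $Z$ meets the requirements and $G$ is a fresh standard normal vector in $\mathbb R^{d-N}$, then some invertible linear image $\xi$ of $(Z,G)$ is a solution of the DN with $\Lambda\xi=Z$.*

**Proof.** We add nodes by three devices. The predictors of each node are the nodes with nonzero coefficients in its mean.

*Free variables.* For each coordinate $Z_j$, take three nodes $\zeta_1,\zeta_2,\zeta_3$ with the regressions (1) for $(b,v)=(1,2)$. Define the $j$th coordinate of $\Lambda\xi$ to be $\zeta_2+2\zeta_3$. Given any $Z_j$ and fresh standard normal $G,G'$, put

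$$\zeta_1=Z_j-G+G',\qquad \zeta_2=Z_j-2G,\qquad \zeta_3=G.$$

The residuals are $G'$, $-(G+G')$ and $G$. Since $G+G'$ is independent of $(Z_j,G'-G)$, all three regressions hold.

*Tests.* Let $\rho$ be a rational linear form in the existing nodes, and let $C$ be a set of existing nodes. We wish to impose $\rho\mid\xi_C\sim\mathcal N(0,v)$. Choose $s=\sum_{j\in C}s_j\xi_j$, with $s_j\in\{1,2\}$, so that every node of $C$ has a nonzero coefficient in $\rho+s$. Add two nodes with regressions

$$\eta_1\mid\cdot\sim\mathcal N(\eta_2+\rho+s,\,1),\qquad \eta_2\mid\cdot\sim\mathcal N(\eta_1-s,\,v+1).$$

In any solution, the first residual $G$ is standard normal and independent of $(\rho,\xi_C)$. The second residual is $-(\rho+G)$, and it is $\mathcal N(0,v+1)$ and independent of $\xi_C$. Dividing characteristic functions gives $\rho\mid\xi_C\sim\mathcal N(0,v)$.

Conversely, suppose this holds. With fresh standard normal $G,G'$, put

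$$\eta_2=G'-(1+1/v)\rho,\qquad \eta_1=\eta_2+\rho+s+G.$$

The first regression clearly holds. The vector $(\rho,G,G')$ is normal and independent of $\xi_C$, and $\rho+G$ is uncorrelated with $\eta_1-s=G+G'-\rho/v$. Hence the second regression holds too.

*Noisy copies.* To copy a form $\ell^\top Z$, where $Z=\Lambda\xi$, add a node $U$ with regression $\mathcal N(\ell^\top\Lambda\xi,1)$. Then add a test stating that its residual is standard normal given all nodes created before $U$. This is met by $U=\ell^\top Z+G$ with $G$ fresh.

Create the free variables first. For each requirement, copy the rows of $L$ in turn. In any solution, this yields nodes $\mathbf U=LZ+\mathbf G$, with $\mathbf G$ standard normal and independent of $Z$. Now add the test $r^\top Z\mid\mathbf U\sim\mathcal N(0,v)$. The characteristic function of $\mathbf G$ has no zeros, so this test is equivalent to the requirement.

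This proves (a). Part (b) follows because every extension described above is an invertible linear substitution. □

### 2.2. Diophantine equations as identities between regression functions

Fix $n$ and $D$, and let $\mathbb N=\{0,1,\dots\}$. Let

$$P(a)=\sum_{|\beta|\le D}p_\beta a^\beta$$

be a polynomial in $n$ variables with integer coefficients. A *zero* of $P$ means a zero in $\mathbb N^n$.

A *system* consists of finitely many unknown entire functions and finitely many identities

$$\sum_l c_l\,g_l(A_lt)=0\qquad(t\in\mathbb C^q).\tag{6}$$

Each $g_l$ is one of the unknowns, and the numbers $c_l$ and matrices $A_l$ are rational. We always scale an identity so that $\sum_l|c_l|=1$. The *shape* of a system is all of its data except the $c_l$, some of which may be zero.

Below, $K$ denotes constants that depend only on $(n,D)$. An entire function $g$ is called

- *real* if it is real at real points;
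- *moderate* if $|g(z)|\le K\exp(K|z|^2)$;
- *tame* if $|g(z)|\le K\exp(K|\operatorname{Im}z|^2)$.

By Cauchy's estimates, first and second derivatives of moderate functions are moderate. An *input* is a real entire function $f$ of one variable with $f(0)=0$ and $|f(t)|\le\exp(|\operatorname{Im}t|^2/2)$.

The use of the operators $z_j\partial_j$ to turn a Diophantine equation into a question about power series is known; see Adler [1] and Denef and Lipshitz [5]. The next lemma obtains these operators from linear substitutions alone.

**Lemma 2.** *From $P$ one can compute a system, with shape depending only on $(n,D)$ and with a distinguished unknown $f$ of one variable, such that:*

*(a) if $P$ has a zero, then $f$ is a polynomial in every solution;*

*(b) if $P$ has no zero, then every input $f$ extends to a solution by real moderate functions that vanish at the origin. Each of their Taylor coefficients is a fixed finite linear combination of those of $f$.*

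**Proof.** Let $z=(z_0,\dots,z_n)$, and let $\mathbf e_j$ be the unit vector with index $j$. Take unknowns $u_\beta(z)$ for $|\beta|\le D$. For each $|\beta|<D$ and $1\le j\le n$, take two further unknowns $g(w,z)$ and $h(w',w,z)$, with $w,w'$ scalar, and impose

$$g(2w,z)=2g(w,z),\qquad h(2w',w,z)=4h(w',w,z),$$

$$u_\beta(z+w\mathbf e_j)-u_\beta(z)=g(w,z)+h(w,w,z),\qquad u_{\beta+\mathbf e_j}(z)=g(z_j,z).$$

Finally, impose

$$\sum_\beta p_\beta u_\beta(z)=f(z_0+\dots+z_n).$$

The first two identities say that $g=w\,\tilde g(z)$ and $h=(w')^2\,\tilde h(w,z)$. The third then gives $\tilde g=\partial_ju_\beta$, and the fourth gives $u_{\beta+\mathbf e_j}=z_j\partial_ju_\beta$. Thus, if $u_0=\sum_\alpha\kappa_\alpha z^\alpha$, then

$$u_\beta=\sum_\alpha\alpha_1^{\beta_1}\cdots\alpha_n^{\beta_n}\kappa_\alpha z^\alpha,\qquad P(\alpha_1,\dots,\alpha_n)\,\kappa_\alpha=\frac{f^{(|\alpha|)}(0)}{\alpha!}.\tag{7}$$

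If $P(a)=0$, take $\alpha=(\alpha_0,a)$ with $\alpha_0$ arbitrary. All derivatives of $f$ of order at least $|a|$ then vanish at zero, which proves (a).

If $P$ has no zero, then $|P|\ge1$ on $\mathbb N^n$, and we define $\kappa_\alpha$ and $u_\beta$ by (7). Cauchy's estimate for $f$ on the circle of radius $2\|z\|_1$ gives

$$|u_\beta(z)|\le\sum_{k\ge1}k^D\,\frac{|f^{(k)}(0)|}{k!}\,\|z\|_1^k\le e^{2\|z\|_1^2}\sum_{k\ge1}k^D2^{-k}.$$

So $u_\beta$ is entire and moderate. Taylor's formula shows that the moderate functions

$$g=w\,\partial_ju_\beta(z),\qquad h=(w')^2\int_0^1(1-\tau)\,\partial_j^2u_\beta(z+\tau w\mathbf e_j)\,d\tau$$

complete the solution. The remaining assertions can be read from these formulas. □

To construct probability distributions we need solutions that are bounded at real points. We obtain them by doubling the variables and imposing the old identities only on complex subspaces where a Gaussian damping factor equals one.

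**Lemma 3.** *Lemma 2 holds with "tame" in place of "moderate".*

**Proof.** Start from the system of Lemma 2. Replace each unknown $g(t)$ other than $f$ by an unknown $g^*(x,y)$ in twice as many variables, and let $f^*(x,y)$ stand for $f(x)$. For each identity (6), write

$$F(x,y)=\sum_lc_l\,g_l^*(A_lx,A_ly).$$

Replace that identity by a new unknown $H$ on $(\mathbb C^q)^4$ and the three identities

$$H\Big(\frac{3x'-4y'}5,\frac{4x'+3y'}5,x,y\Big)=H(x',y',x,y),\tag{8}$$

$$H(0,0,x,y)=F(x,y),\qquad H(x,y,x,y)=0.\tag{9}$$

(a) By (8), the entire function $x'\mapsto H(x',\mathrm ix',x,y)$ is unchanged when $x'$ is multiplied by $\lambda=(3-4\mathrm i)/5$. The only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1$ and $\pm\mathrm i$. Comparing homogeneous terms therefore shows that this function is constant. By (9),

$$F(t,\mathrm it)=H(0,0,t,\mathrm it)=H(t,\mathrm it,t,\mathrm it)=0.$$

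Hence the functions $g(t)=g^*(t,\mathrm it)$ solve the old system with the same $f$, and Lemma 2(a) applies.

(b) Take the solution given by Lemma 2(b). Use the linear coordinates $w=(x-\mathrm iy)/2$ and $\tilde w=(x+\mathrm iy)/2$, and put

$$Q=x^\top x+y^\top y=4w^\top\tilde w.$$

With $z=(x,y)$ we have $|e^{-bQ}|=\exp(-b|z|^2+2b|\operatorname{Im}z|^2)$. Thus multiplication by $e^{-bQ}$, for a large enough $b=b(n,D)$, makes a moderate function tame. For each old unknown $g$ other than $f$, define

$$g^*(x,y)=e^{-bQ}\{g(w)+g(\tilde w)\}.$$

This function is real and tame. It equals $g(w)$ when $\tilde w=0$, and $g(\tilde w)$ when $w=0$. The function $f^*=f(w+\tilde w)$ has the same properties.

It follows that $F$ is real and tame, and that it vanishes on both subspaces $w=0$ and $\tilde w=0$. Regarding $F$ as a function of $(w,\tilde w)$, we obtain

$$F=\sum_{j,k}w_j\tilde w_kF_{jk},\qquad F_{jk}=\int_0^1\!\!\int_0^1(\partial_{w_j}\partial_{\tilde w_k}F)(\sigma w,\tau\tilde w)\,d\sigma\,d\tau,$$

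and the $F_{jk}$ are moderate. Form $w',\tilde w',Q'$ from $(x',y')$ in the same way, and put

$$H=e^{-2b'Q'}F(x,y)-e^{-b'(Q+Q')}\sum_{j,k}w_j'\tilde w_k'\,F_{jk}(x,y).$$

For large $b'=b'(n,D)$, both terms are tame. Both identities in (9) hold by substitution. The rotation in (8) multiplies $w'$ by $\lambda$ and $\tilde w'$ by $\bar\lambda=1/\lambda$, so (8) holds as well.

Replacing the Taylor coefficients of $H$ in $(x',y',x,y)$ by their real parts preserves the bound and the identities, and makes $H$ real. The assertions about the origin and the Taylor coefficients again follow from the formulas. □

We now pass to regression functions, in the spirit of the constancy-of-regression arguments of [10]. For a standard normal vector $X\in\mathbb R^q$ and a square-integrable variable $Y$, define the *transform of $Y$ with respect to $X$* to be the entire function

$$m(t)=\mathrm E\{Y\exp(t^\top X-t^\top t/2)\},\qquad t\in\mathbb C^q.$$

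The transform of a function $M$ means that of $M(X)$. For real $t$ it equals $\mathrm E\,M(X+t)$. We use three facts.

**(T1)** For a real matrix $A$, $\mathrm E(Y\mid A^\top X)=0$ if and only if $m(At)\equiv0$. This is uniqueness of Fourier transforms, applied at imaginary $t$. In particular, $m$ determines $\mathrm E(Y\mid X)$. For $q=1$, the Hermite polynomial of degree $k$ has transform $t^k$. So $m$ is a polynomial of degree at most $k$ exactly when $\mathrm E(Y\mid X)$ is.

**(T2)** If $|M|\le1$, then $|m(t)|\le\exp(|\operatorname{Im}t|^2/2)$, by taking absolute values in the definition.

**(T3)** If $m$ is real, entire, and $|m(t)|\le2^{-q/2}\exp(|\operatorname{Im}t|^2/4)$, then $m$ is the transform of a function with values in $[-1,1]$. Indeed, put $M(x)=\mathrm E\,m(x+\mathrm iG)$ with $G$ standard normal. It is real by the symmetry of $G$, and $|M|\le1$ because $\mathrm Ee^{|G|^2/4}=2^{q/2}$. For $G$ independent of $X$, the law of $X+\mathrm iG$ is invariant under complex scalars of modulus one. The mean value property therefore gives $\mathrm E\,m(t+X+\mathrm iG)=m(t)$.

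**Lemma 4.** *From $P$ one can compute a system in unknowns $m_j$ on $\mathbb C^{n_j}$, $0\le j\le J$, with $n_0=1$ and with shape depending only on $(n,D)$. Its identities, indexed by $e$, have the form*

$$\sum_{j=0}^Jc_{ej}\,m_j(A_{ej}t)=0,\qquad \sum_j|c_{ej}|=1,\tag{10}$$

*and include $m_j(0)=0$ for every $j$. Moreover:*

*(a) if $P$ has a zero, then $m_0$ is a polynomial in every solution;*

*(b) if $P$ has no zero, then for every odd measurable $M_0:\mathbb R\to[-1,1]$ there are functions $M_j:\mathbb R^{n_j}\to[-1,1]$ such that the transforms of $M_0,\dots,M_J$ solve the system. If $M_0$ is jointly measurable in its argument and a parameter, so are the $M_j$.*

**Proof.** Enlarge the system of Lemma 3 as follows. Add an unknown $m_0$ and the identity $f(t)=\varepsilon m_0(\delta t)$, with positive rational $\varepsilon,\delta$ chosen below. When an unknown $g$ occurs repeatedly in an identity, replace the repetitions by new unknowns $g'$ subject to $g'(t)=g(t)$. Finally, add the identities $m_j(0)=0$, which have the form (10) with zero matrices. Part (a) is inherited.

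For (b), the transform $m_0$ of $M_0$ is an input, by oddness and (T2). Extend it to a tame solution by Lemma 3. Replacing every function $g$ in that solution by $\varepsilon g(\delta\,\cdot)$ gives another solution, whose distinguished function is $\varepsilon m_0(\delta\,\cdot)$. For sufficiently small $\varepsilon$ and $\delta$, depending only on $(n,D)$, all these functions satisfy the bound in (T3). This gives the $M_j$. The two numbers $\varepsilon,\delta$ do not depend on $P$, so they are fixed constants of the algorithm.

If $M_0$ depends measurably on a parameter, so do the Taylor coefficients of $m_0$, and hence those of every $m_j$. The formula in (T3) then gives joint measurability. □

### 2.3. Proof of the main theorem

A normal regression asserts independence, whereas (10) will express only that a conditional mean vanishes. The next lemma bridges the two. It is an elementary conditional relative of Song's theorem [16] that every sufficiently sub-Gaussian centered variable is a sum of three standard normal variables.

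**Lemma 5.** *Let $\mathcal F$ be a $\sigma$-field. On an enlarged probability space, the following hold.*

*(a) If $|V|\le1$ and $\mathrm E(V\mid\mathcal F)=0$, then $V$ is a sum of four variables, each uniform on $[-1,1]$ and each independent of $\mathcal F$.*

*(b) If $R\sim\chi_3$ is independent of $\mathcal F$, $|V|\le R$ and $\mathrm E(V\mid\mathcal F,R)=0$, then $V$ is a sum of four standard normal variables, each independent of $\mathcal F$.*

**Proof.** (a) Let $c=(1+V)/2$, and take fresh $U,U'$ uniform on $[0,1)$. Let $U^*$ be the fractional part of $U+c$. Let $\sigma=1$ if $U+c\ge1$, and $\sigma=-1$ otherwise. Given $\mathcal F$, the variable $U^*$ is uniform and $\sigma$ is a fair sign. The required decomposition is

$$V=(2U^*-1)+(1-2U)+\sigma U'+\sigma(1-U').$$

(b) Apply (a) to $V/R$ and the $\sigma$-field generated by $\mathcal F$ and $R$, then multiply by $R$. The product of $R$ and an independent uniform variable on $[-1,1]$ is standard normal, as in Example 1. □

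**Proof of Theorem 2.** By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $\mathcal U(k,a_1,\dots,a_n)$ such that machine $k$ halts if and only if $P=\mathcal U(k,\cdot)$ has a zero. Its number of variables and its degree fix $(n,D)$. Form the system (10) for $P$.

The coordinates of $Z$ are:

- vectors $X_j\in\mathbb R^{n_j}$ and scalars $Y_j$, for $0\le j\le J$;
- scalars $T_{e1},T_{e2},T_{e3}$, for each identity $e$;
- scalars $W_1,W_2$.

Write $X=(X_0,\dots,X_J)$, and let $X_{-j}$ omit the block $X_j$. Define the linear expressions

$$V_e=\sum_jc_{ej}Y_j,\qquad L_eX=\sum_jA_{ej}^\top X_j,\qquad T_{e4}=V_e-T_{e1}-T_{e2}-T_{e3}.$$

Impose the following.

**(R1)** $X$ is standard normal, and $X_{-j}$ is independent of $(X_j,Y_j)$ for each $j$.

**(R2)** For each $e$, $T_{ei}\mid L_eX\sim\mathcal N(0,2)$ for $i\le3$, and $T_{e4}\mid L_eX\sim\mathcal N(0,4+\sum_jc_{ej}^2)$.

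**(R3)** $(X_0,Y_0,W_1,W_2)$ satisfies (3).

Taking the coordinates of $X$ and of each $X_{-j}$ in order expresses (R1) by finitely many requirements. Let $\mathcal M_k$ be the DN supplied by Lemma 1. Its number of variables does not depend on $k$.

*Step 1: if $P$ has a zero, (R1) and (R2) force $\mathrm E(Y_0\mid X_0)$ to be linear.* Apply (R2) to the identity $m_j(0)=0$. It shows that $Y_j$ is a sum of centered normal variables. Hence $\mathrm EY_j=0$ and $\mathrm Ee^{\tau Y_j^2}<\infty$ for some $\tau>0$.

Let $m_j$ be the transform of $Y_j$ with respect to $X_j$. By (R1), the transform of $V_e$ with respect to $X$ is $\sum_jc_{ej}m_j(t_j)$. By (T1), therefore,

$$\mathrm E(V_e\mid L_eX)=0\iff\text{identity }e\text{ of (10) holds}.\tag{11}$$

The left side follows from (R2). By Lemma 4(a) and (T1), $\mathrm E(Y_0\mid X_0)=M(X_0)$ for a polynomial $M$. Jensen's inequality gives $\mathrm Ee^{\tau M(X_0)^2}<\infty$, so $M$ has degree at most one. Its constant term is zero because $\mathrm EY_0=0$.

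*Step 2: (R3) rules out a linear regression.* Under (3), the slope would be $1/2$. On the event $\Omega_a=\{X_0>a\}$ we would then have $\mathrm E(Y_0\mid\Omega_a)\ge a/2$. Since $\mathrm Ee^{Y_0^2/8}=\sqrt2$, Jensen's inequality gives, for large $a$,

$$\mathrm E(Y_0^2\mid\Omega_a)\le8\log\{\sqrt2/\Pr(\Omega_a)\}\le5a^2.$$

Each $W_i$ is independent of $X_0$, so

$$\Pr(|Y_0|>\sqrt a\mid\Omega_a)\le\pi_a:=\sum_{i=1}^3\Pr(|W_i|>\sqrt a/3)\longrightarrow0.$$

The Cauchy–Schwarz inequality now yields $a/2\le\sqrt a+a\sqrt{5\pi_a}$, which fails for large $a$. Steps 1 and 2, with Lemma 1(a), prove (a).

*Step 3: if $P$ has no zero, a positive JPD exists.* Take $X$ standard normal and an independent $S\sim\chi_2$. For $s>0$, the function

$$M_0^s(x)=\operatorname{sgn}(x)\big(\sqrt{x^2+s^2}-|x|\big)/s$$

is odd and bounded by one. Take the jointly measurable functions $M_j^s$ from Lemma 4(b), and put $Y_j=S\,M_j^S(X_j)$. Then (R1) holds, $Y_0$ is the variable (4), and $|V_e|\le S$.

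Applying (11) conditionally on $S$ gives $\mathrm E(V_e\mid L_eX,S)=0$. Let $R=(S^2+G^2)^{1/2}$, with $G$ fresh and standard normal. Then $R\sim\chi_3$ is independent of $X$, $|V_e|\le R$, and $\mathrm E(V_e\mid L_eX,R)=0$. Lemma 5(b) gives $V_e=T_{e1}+\dots+T_{e4}$, with each term standard normal and independent of $L_eX$. Define the $W_i$ by (5).

Finally, add a fresh standard normal variable to every coordinate of $Z$ outside $X$. This preserves all required independences and produces exactly the variances in (R2) and (R3). The vector $X$ has a positive density, and so do the remaining coordinates given $X$. All moments of order $p<1$ are finite. Lemma 1(b) now proves (b).

A compatibility test would thus decide the halting problem. There are only finitely many graphs on $d$ nodes, so for at least one of them no test exists. □

## 3. Applications

### 3.1. One logistic regression

Heavy tails entered the proof only to force a nonlinear regression function. A single binary variable does this directly.

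**Theorem 3.** *There is an algorithm that, given $k$, produces a DN on a fixed number of variables, with rational parameters, one logistic regression and otherwise normal linear regressions, with the following properties. If machine $k$ halts, the DN has no solution. Otherwise it has a solution with finite moments of all orders and a strictly positive density with respect to the product of Lebesgue and counting measures.*

**Proof.** We first recall that a uniform variable on $[-1,1]$ is a sum of two standard normal variables. The argument is that of [16, Lemma 2.4]. Let $\omega,\omega'$ be independent Brownian motions, and let $\Phi$ be the standard normal distribution function. Itô's formula gives

$$2\Phi(\omega_1)-1=2\int_0^1h_t\,d\omega_t,\qquad h_t=\frac{\Phi'(\omega_t/\sqrt{2-t})}{\sqrt{2-t}}\in(0,1).$$

The two variables $\int_0^1 h_t\,d\omega_t\pm\int_0^1(1-h_t^2)^{1/2}d\omega_t'$ have this sum, and both are standard normal by Lévy's characterization. Split each uniform variable in Lemma 5(a) according to the conditional law of this pair given its sum, using fresh randomness. That lemma then holds with eight standard normal summands.

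Now modify the construction of $\mathcal M_k$. Omit $W_1,W_2$ and (R3). In (R2), use coordinates $T_{e1},\dots,T_{e7}$ with variance $2$, and the remainder $T_{e8}=V_e-\sum_{i\le7}T_{ei}$ with variance $8+\sum_{j\ge1}c_{ej}^2$.

In Lemma 1, represent $Y_0$ by a single node with values $\pm1$, in place of a free variable. Give it the logistic regression with log odds $2X_0=2\zeta_2+4\zeta_3$, where $\zeta_2,\zeta_3$ belong to the triple for $X_0$. The tests and noisy copies work as before.

Every solution has $\mathrm E(Y_0\mid X_0)=\tanh X_0$. If $P$ has a zero, this contradicts Step 1.

If $P$ has no zero, apply Lemma 4(b) to $M_0=\tanh$. Take $X$ standard normal, draw $Y_0$ from its logistic law given $X_0$, and put $Y_j=M_j(X_j)$ for $j\ge1$. Then $|V_e|\le1$, and (11) gives $\mathrm E(V_e\mid L_eX)=0$. Decompose each $V_e$ into eight standard normal terms, each independent of $L_eX$. Add fresh standard normal noise to all coordinates except $X$ and $Y_0$, and extend as in Lemma 1(b). The logistic regression holds because $\zeta_3$ is independent of $Z$. Positivity follows as in Step 3, and every coordinate has all moments. □

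### 3.2. Implied regressions

Even when a normal DN is known to have a normal JPD, one cannot in general compute what it implies.

**Theorem 4.** *There is an algorithm that, given $k$, produces a rational normal DN on a fixed number of variables that has a normal JPD and has two marked nodes $\xi_1,\xi_2$, with the following properties. If machine $k$ halts, $\mathrm E(\xi_2\mid\xi_1)$ exists and is affine under every solution. Otherwise it is not affine under some positive JPD with finite moments of all orders.*

**Proof.** In the proof of Theorem 2, omit $W_1,W_2$ and (R3). Append noisy copies $\xi_1=X_0+G_1$ and $\xi_2=Y_0+G_2$, as in Lemma 1.

For a normal JPD, start with all $Y_j=0$ and $(T_{e1},\dots,T_{e4})=(G,-G,G,-G)$, where $G$ is standard normal and independent of $X$. Add the noise of Step 3 and apply Lemma 1(b).

In any solution, the transform of $\xi_2$ with respect to $\xi_1/\sqrt2$ is $m_0(t/\sqrt2)$. By (T1), $\mathrm E(\xi_2\mid\xi_1)$ is affine exactly when $\mathrm E(Y_0\mid X_0)$ is. If machine $k$ halts, Step 1 applies. Otherwise, take the solution of Step 3 without the $W_i$. It has all moments, and it satisfies $|\mathrm E(Y_0\mid X_0)|\le\mathrm ES$ and $\mathrm E(X_0Y_0)=1/2$. A bounded nonconstant function is not affine. □

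### 3.3. A sufficiency check

Although the existence of a JPD is undecidable, the existence of exactly one is easy to check. Let $E_l$ be the space of vectors in $\mathbb R^d$ supported on $C_l\cup\{a_l\}$.

**Rank search.** Start with $\mathcal V=\{0\}$. While some regression satisfies $r_l\notin\mathcal V$ and $\mathcal V+E_l=\mathbb R^d$, replace $\mathcal V$ by $\mathcal V+\mathbb Rr_l$. The search *succeeds* if it ends with $\mathcal V=\mathbb R^d$.

The condition $\mathcal V+E_l=\mathbb R^d$ persists as $\mathcal V$ grows, so the order of the choices does not affect the final space. Characteristic functions have been used before to deduce normality from normal linear conditionals, for example for two blocks in [6]. The following criterion covers every choice of predictors.

**Theorem 5.** *A normal linear CSSM has exactly one JPD if and only if the rank search succeeds and (2) has a solution with $\Sigma$ positive definite. In that case $\mathcal N(\theta,\Sigma)$ is its only solution. For rational parameters, the condition can be checked, and $(\theta,\Sigma)$ computed, in polynomial time.*

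**Proof.** Suppose that a normal JPD exists, with characteristic function $\phi_0$. A law with characteristic function $\phi$ satisfies regression $l$ exactly when

$$\phi(t+sr_l)=\phi(t)\exp(\mathrm is\mu_l-s^2v_l/2)$$

for all real $s$ and all $t$ supported on $C_l$. In terms of $\psi=\phi/\phi_0$, this is equivalent to

$$\psi(t+sr_l)=\psi(t)\qquad(t\in E_l,\ s\in\mathbb R).\tag{12}$$

Suppose that $\psi$ is invariant under translations by $\mathcal V$ and that $\mathcal V+E_l=\mathbb R^d$. Then (12) extends to all $t\in\mathbb R^d$. By induction, a successful search forces $\psi\equiv1$. This proves the "if" part and the second assertion.

Conversely, suppose that there is exactly one JPD. The $r_l$ must span $\mathbb R^d$, since otherwise translation by a nonzero vector orthogonal to all of them gives another JPD. By Theorem 1, the JPD is then $\mathcal N(\theta,\Sigma)$ with $\Sigma$ positive definite.

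Assume that the search ends with $\mathcal V\ne\mathbb R^d$. The set $\mathcal L=\{l:r_l\notin\mathcal V\}$ is nonempty. For each $l\in\mathcal L$, choose a nonzero vector $h_l$ orthogonal to $\mathcal V+E_l$. Decompose $\xi-\theta=\xi'+\xi''$ along $\mathbb R^d=\mathcal V^\perp\oplus\Sigma\mathcal V$. These subspaces are orthogonal with respect to $\Sigma^{-1}$, so $\xi'$ and $\xi''$ are independent.

Let $\gamma$ be the normal density of $\xi'$ on $\mathcal V^\perp$, and let $g\neq0$ be smooth with compact support in $\mathcal V^\perp$. Keeping the two parts independent, replace $\gamma$ by

$$\gamma+\varepsilon\Big(\prod_{l\in\mathcal L}\partial_{h_l}\Big)g.$$

For small $\varepsilon>0$ this is a density. It differs from $\gamma$, because the Fourier transform of the added term is a product of nonzero entire functions. For the new law of $\xi$, the ratio $\psi$ is invariant under $\mathcal V$, and it equals one on $E_l$ for each $l\in\mathcal L$. Thus (12) holds for every $l$, and we have a second JPD. This contradiction shows that the search succeeds.

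Finally, the search consists of polynomially many rank computations. When it succeeds, (2) determines at most one $\theta$ and at most one symmetric $\Sigma$. Indeed, if $\Delta$ is the difference of two such matrices, then $t^\top\Delta t$ satisfies (12), so it vanishes by the same induction. Gaussian elimination and one test of positive definiteness complete the check. □

When Theorem 5 applies, independent draws from the JPD are obtained by factoring $\Sigma$. No scan order is needed.

**Example 2.** The Gelman–Speed condition asks for an ordering in which each variable has all later variables among its predictors. Model (1) has no such ordering. Its residual vectors are $(1,-1,-1)$, $(-b,1,0)$ and $(0,0,1)$, and the rank search succeeds exactly when $b\ne1$. For $(b,v)=(1/3,2/3)$, the unique JPD makes $\xi_2$, $\xi_3$ and $\xi_1-\xi_2-\xi_3$ independent and standard normal. □

## 4. Conclusion

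There is no general compatibility check for conditionals of different localities, even when every conditional is a normal linear regression. By Theorem 2, the compatible rational normal DNs are not even recursively enumerable, so no scheme of finite, mechanically verifiable certificates captures them all. Theorems 1 and 5 give two questions that can be answered instead: whether there is a JPD with finite mean, and whether there is exactly one JPD.

The undecidability results concern the worst case. Our networks are specially constructed, and their residuals satisfy exact linear relations. Their size is fixed but large, and we have not computed it. The smallest number of variables for which compatibility is undecidable remains open.

## References

[1] A. Adler, Some recursively unsolvable problems in analysis, Proc. Amer. Math. Soc. 22 (1969) 523–526.

[2] B.C. Arnold, E. Castillo, J.M. Sarabia, Conditional Specification of Statistical Models, Springer, New York, 1999.

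[3] J. Besag, Spatial interaction and the statistical analysis of lattice systems, J. R. Stat. Soc. Ser. B 36 (1974) 192–236.

[4] R. Chen, L.A. Shepp, On the sum of symmetric random variables, Amer. Statist. 37 (1983) 237.

[5] J. Denef, L. Lipshitz, Power series solutions of algebraic differential equations, Math. Ann. 267 (1984) 213–238.

[6] K.T. Dinh, T.T. Nguyen, A characterization of matrix variate normal distribution, Int. J. Math. Math. Sci. 17 (1994) 341–346.

[7] G. Emerson, On the complexity of the compatibility problem for succinctly encoded conditional distributions, arXiv:2608.31120, 2026.

[8] A. Gelman, T.P. Speed, Characterizing a joint probability distribution by conditionals, J. R. Stat. Soc. Ser. B 55 (1993) 185–188; corrigendum, 61 (1999) 483.

[9] D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, C. Kadie, Dependency networks for inference, collaborative filtering, and data visualization, J. Mach. Learn. Res. 1 (2000) 49–75.

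[10] A.M. Kagan, Yu.V. Linnik, C.R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

[11] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.

[12] K.-L. Kuo, Y.J. Wang, Simulating conditionally specified models, J. Multivariate Anal. 167 (2018) 171–180.

[13] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Trans. Inform. Theory 69 (2023) 3493–3510.

[14] Yu.V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, Cambridge, MA, 1993.

[15] G. Puccetti, P. Rigo, B. Wang, R. Wang, Centers of probability measures without the mean, J. Theoret. Probab. 32 (2019) 1482–1501.

[16] A. Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342, 2026.

[17] A. Tarski, A Decision Method for Elementary Algebra and Geometry, second ed., University of California Press, Berkeley, 1951.

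[18] D.A. van Dyk, T. Park, Partially collapsed Gibbs samplers: Theory and methods, J. Amer. Statist. Assoc. 103 (2008) 790–796.
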